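# Asymmetric games on large networks: the critical degree of an Ising-model representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ising-type correlation devices for the Battle of the Sexes on networks, where coordination pays $1$ on a player's preferred action and $s\in(0,1)$ on the other. Correia *et al.* found equilibrium regions whose asymptotic boundary is shared by several three-player networks, and suggested that this may extend to larger ones. We examine how far it extends when the energy of a single spin flip stays bounded as the network grows. First, we find exactly the parameters of the uniform nearest-neighbor model that are in correlated equilibrium on all networks of degree at most $\Delta\ge2$. They include a nonzero magnetic field if and only if $\Delta<2/(1-s)$. Then, we allow an arbitrary many-body Hamiltonian for each network, and ask that it remain in equilibrium under added fields of some size-independent strength. With $\varepsilon=(1-s)/(1+s)$, the largest degree for which this is always possible lies between $16/(\pi^2\varepsilon^2)-1$ and $8/\varepsilon^2$. The upper bound comes from networks on which this stability requires a flip energy linear in the number of players, and that order is optimal. Finally, for every device on these networks there are weak fields after which, in every equilibrium of the response strategies, one of the two camps almost never plays against its preference.

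**Keywords:** asymmetric games, correlated equilibrium, Ising model, expander graphs.

## I. Introduction

People who need to agree on a technical standard, a language or a meeting place often differ on which one they would like. The Battle of the Sexes (BoS) is the simplest model of this conflict. On a network, each player uses one action against all her neighbors. She plays a BoS game with those who have the opposite preference, and a Pure Coordination (PC) game with the others. The outcome is known to depend strongly on the network [1, 2].

Correia *et al.* [3] describe correlated play in this game by a generalized Ising model. A Boltzmann distribution serves as a correlation device [4], and the players may follow its advice or renormalize it through response strategies [5]. On three networks of three players, they find that the equilibrium region in the plane of the field $B$ and the interaction $J$ has the same two asymptotes, $J=B+\frac14\ln s$ and $J=-B-\frac14\ln s$. They suggest that this behavior could be universal, and ask about larger networks, starting with those of degree two.

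Other results do not settle this question. Kakade *et al.* [6] show that the payoffs of any correlated equilibrium of a graphical game are reproduced by a local Markov field, but not how finely its parameters must be tuned. Zimmaro *et al.* [7] map the logit dynamics of the present game to a random-field Ising model, which need not be a correlated equilibrium. Hutchcroft *et al.* [8] treat the case without conflict, $s=1$, and show that local, action-symmetric communication can give nearly perfect coordination precisely on amenable networks.

We ask on which networks there is an equilibrium region whose width does not shrink with the number of players $N$. If every pair of spins is coupled, as in the three-player comparison of Ref. [3], such a region always exists. However, flipping one spin can then cost an energy of order $N$, so the model has no ordinary thermodynamic limit. When this energy is bounded, there is a critical degree $\Delta^*(s)$ up to which every network has such a region. Our main result is that

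$$
\frac{16}{\pi^2\varepsilon^2}-1<\Delta^*(s)<\frac{8}{\varepsilon^2},\qquad \varepsilon=\frac{1-s}{1+s}. \tag{1}
$$

The upper bound applies to Hamiltonians with interactions of any order and range, chosen with full knowledge of the network. The uniform nearest-neighbor model, whose network-independent region we find exactly, works only for $\Delta<1+1/\varepsilon$. For weak conflicts, generalizing the Ising model therefore squares the accessible degree, up to a constant, and cannot do more.

The upper bound builds on the principle that local correlations on an expander force global ones [9], which Yau [10] has applied to graphical games. For unbiased spins this principle gives a bound directly. Our task is to cover arbitrary biases, with which a player can be kept obedient without any correlation, as in a mixed Nash equilibrium.

Section II gives the equilibrium conditions and defines the critical degree. Section III treats the nearest-neighbor model. In Sec. IV we prove the obstruction for arbitrary Hamiltonians and extend it to response strategies. In Sec. V we construct stable devices and complete the proof of Eq. (1). We discuss the results in Sec. VI and conclude in Sec. VII. Four auxiliary lemmas are proved in the appendices.

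## II. Correlated games and Ising model

In this section we write the slope conditions for a general network and make precise what we require of an Ising representation.

### A. Slope analysis

A network is a finite simple graph with $N$ nodes, none isolated, together with a preference $\tau_i=\pm1$ at each node. The actions C and D are the spins $\mu_i=+1$ and $\mu_i=-1$. On a link $ij$, player $i$ receives $1$ if $\mu_i=\mu_j=\tau_i$, receives $s$ if $\mu_i=\mu_j=-\tau_i$, and otherwise receives nothing. Throughout, $0<s<1$.

Let $d_i$ be the degree of $i$ and $\bar\mu_i$ the average spin of her neighbors. Her gain from playing $+1$ instead of $-1$ is $\frac12d_i(1+s)(\bar\mu_i+\varepsilon\tau_i)$.

A *device* is a probability distribution $p$ on spin configurations, and each player is told only her own spin. It is a correlated equilibrium when the slope of each payoff with respect to following each advice is nonnegative, that is,

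$$
\big\langle \mathbf 1[\mu_i=a]\;a\,(\bar\mu_i+\varepsilon\tau_i)\big\rangle\ge0\qquad\text{for all } i \text{ and } a=\pm1. \tag{2}
$$

For a device of full support, it is sufficient that

$$
a\,\langle\mu_j\mid\mu_i=a\rangle\ge\varepsilon=\tanh J_0,\qquad J_0=\tfrac12\ln(1/s), \tag{3}
$$

for all neighbors $i,j$ and both values of $a$. If $j$ is the only neighbor of $i$ and $a=-\tau_i$, then Eq. (3) is also necessary.

### B. Energy scale and tolerance

A generalized Ising model is a device $p\propto e^{-H}$, where $H$ is any real function of the $N$ spins. Its *energy scale* is

$$
K=\tfrac12\max_{i,\mu}|H(\mu)-H(\mu^i)|,
$$

where $\mu^i$ is $\mu$ with spin $i$ flipped. Each spin takes each value with probability at least $1/(1+e^{2K})$, even conditionally on the others. If every spin enters a bounded number of bounded interaction terms, then $K$ is bounded independently of $N$.

Adding fields $b_i$ to a device means multiplying it by $\exp(\sum_ib_i\mu_i)$ and normalizing. A device has *tolerance* $\delta$ if it is a correlated equilibrium after the addition of any fields with $|b_i|\le\delta$.

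The *critical degree* $\Delta^*(s)$ is the largest $\Delta$ with the following property. There are $K<\infty$ and $\delta>0$, depending only on $\Delta$ and $s$, such that every network of degree at most $\Delta$ has a Hamiltonian with energy scale at most $K$ and tolerance $\delta$.

### C. Coupling all pairs

We use two standard facts about Ising models with nonnegative pair couplings. For arbitrary fields, increasing functions of the spins are nonnegatively correlated, so every magnetization is nondecreasing in every field [11]. For nonnegative fields, every magnetization is nonnegative and nondecreasing in every coupling [12].

Consider $H=-J\sum_{i<j}\mu_i\mu_j-\sum_iB_i\mu_i$ with

$$
J\ge\max_i|B_i|+J_0. \tag{4}
$$

Given $\mu_i=a$, the variables $a\mu_k$ with $k\neq i$ form a ferromagnet with fields $J+aB_k\ge J_0$. Removing its couplings gives Eq. (3). A cone with the slopes found in Ref. [3] is thus in equilibrium on every network.

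Taking $B_i=0$ and $J=\delta+J_0$ gives tolerance $\delta$ at the energy scale

$$
K=(N-1)(\delta+J_0). \tag{5}
$$

The rest of the paper concerns whether this growth with $N$ can be avoided.

## III. Nearest-neighbor model

In this section we couple only linked players, as Ref. [3] does for rings:

$$
H=-J\sum_{\text{links }ij}\mu_i\mu_j-B\sum_{\tau_i=1}\mu_i-B'\sum_{\tau_i=-1}\mu_i. \tag{6}
$$

We write $B_{\max}=\max(|B|,|B'|)$ and define

$$
B_\Delta(J)=J-J_0-\frac{\Delta-1}{2}\ln\frac{\cosh(2J-J_0)}{\cosh J_0}. \tag{7}
$$

**Theorem 1.** *Let $\Delta\ge2$. The model (6) is a correlated equilibrium on every network of degree at most $\Delta$ if and only if*

$$
J\ge J_0\quad\text{and}\quad B_{\max}\le\max\{0,B_\Delta(J)\}.
$$

*This region contains a point with $B_{\max}>0$ if and only if $\Delta<2/(1-s)$.*

The proof uses the function

$$
\Phi(h)=\operatorname{artanh}(\tanh J\tanh h)=\frac12\ln\frac{\cosh(J+h)}{\cosh(J-h)}.
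$$

For $J\ge0$ it is nondecreasing and concave on $h\ge0$. In terms of it, $B_\Delta(J)=h-(\Delta-1)\Phi(h)$ at $h=J-J_0$. We also need a form of Krinsky's Bethe–Peierls bound [13], which we prove in App. A for completeness.

**Lemma 1.** *Suppose that $J,h\ge0$ and $B_{\max}+(\Delta-1)\Phi(h)\le h$. On a graph of degree at most $\Delta$, with couplings $J$ and all fields at most $B_{\max}$, every node $j$ of degree at most $\Delta-1$ has $\langle\mu_j\rangle\le\tanh h$.*

*Proof of Theorem 1.* For sufficiency, take $h=J-J_0$ if $B_{\max}>0$, and $h=0$ otherwise. In both cases Lemma 1 applies and $h\le J-J_0$.

Fix a link $ij$ and condition on $\mu_i=-1$. This deletes $i$ and lowers the field of each of her neighbors by $J$. A change of the field at $j$ alone shifts $\operatorname{artanh}\langle\mu_j\rangle$ by the same amount. We undo the lowering at $j$ and apply Lemma 1, which gives

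$$
\operatorname{artanh}\langle\mu_j\mid\mu_i=-1\rangle\le h-J\le-J_0.
$$

Reversing all spins treats $\mu_i=+1$, so Eq. (3) holds.

For necessity, first take a single link $ij$, and let $B_j$ be the field at $j$. The two choices of $\tau_i$ require $J\pm B_j\ge J_0$, and hence $J\ge J_0$.

Suppose next that $J\ge J_0$ and $B_{\max}>\max\{0,B_\Delta(J)\}$. The concave function $B_{\max}+(\Delta-1)\Phi(h)-h$ is positive at both ends of $[0,J-J_0]$, so it has a positive minimum on that interval. The sequence

$$
h_0=B_{\max},\qquad h_{k+1}=B_{\max}+(\Delta-1)\Phi(h_k)
$$

therefore satisfies $h_k>J-J_0$ for some $k$.

Take a rooted tree of depth $k$ in which every internal node has $\Delta-1$ children. Give all its nodes a preference whose field has modulus $B_{\max}$, and let $\sigma$ be the sign of this field. Summing out the spins from the leaves gives the effective field $\sigma h_k$ at the root $j$. Now attach to $j$ one more player $i$, with $\tau_i=\sigma$. Then

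$$
-\sigma\langle\mu_j\mid\mu_i=-\sigma\rangle=\tanh(J-h_k)<\varepsilon,
$$

which violates the necessary case of Eq. (3).

Finally, $B_\Delta$ is concave, vanishes at $J_0$, and has slope $1-(\Delta-1)\varepsilon$ there. It is positive for some $J>J_0$ exactly when $\Delta<1+1/\varepsilon=2/(1-s)$. ∎

For chains and rings, $B_2(J)$ increases to $\frac12\ln(1+s)$ as $J\to\infty$. Already at degree two, the common region of this model is thus confined to a strip. For $s=1/2$, the value used in Ref. [3], it collapses at degree four to the half-line $B=B'=0$, $J\ge J_0$.

## IV. Limits of the generalized Ising model

In this section we show that on suitable networks no choice of interactions prevents this collapse. Every equilibrium in which both camps sometimes yield has large fluctuations, and these make it very sensitive to a field.

### A. Networks with a gap

For a regular graph, let $W$ be its adjacency matrix divided by the degree. Let $\lambda$ be the second largest eigenvalue of $W$, or zero if that eigenvalue is negative. We consider two types of networks, each with a group $V_C$ of players who prefer C and a group $V_D$ of players who prefer D.

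*(a) Networks with cohesive groups.* The network is regular, both groups are nonempty, and each member has at least a fraction $q$ of her neighbors in her own group. Such groups are called $q$-cohesive [14]. They need not cover the network. We set

$$
\eta=q-\frac{s}{1+s}-\lambda.
$$

*(b) Doubled networks.* Start from a $d$-regular base graph with $N/2$ nodes. Place two players on every node, one of each preference, and link two players whenever their nodes are adjacent. Everyone then plays $d$ BoS games and $d$ PC games. The groups are the two preference classes. With $W$ and $\lambda$ those of the base graph, we set

$$
\eta=\tfrac12(\varepsilon-\lambda).
$$

In either case, we say that the network has *gap* $\eta$ if $\eta>0$. Doubled networks give our best bound on the degree. The following lemma, proved in App. B, shows that type (a) is common.

**Lemma 2.** *Consider a regular network in which all eigenvalues of $W$ but the first have modulus at most $\rho\in(0,1)$, and $N\ge2\rho^{-2/3}$. Suppose that each preference is held by at least $\alpha N$ players. Then the network has a gap of at least $\alpha-s/(1+s)-3\rho^{2/3}$, provided this number is positive.*

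For fixed $\Delta\ge3$, a random $\Delta$-regular graph satisfies the hypothesis with $\rho=2/\sqrt\Delta$, with probability tending to one [15]. Hence, if $\alpha>s/(1+s)$, almost all regular networks of sufficiently large fixed degree have a gap independent of $N$, wherever the preferences are placed. The same condition on $\alpha$ makes the polarized state stable in the mean-field analysis of Ref. [7].

### B. Fluctuations in equilibrium

Let $X$ and $Y$ be the numbers of players in $V_C$ and $V_D$, respectively, who play against their preference.

**Theorem 2.** *On a network with gap $\eta$, every correlated equilibrium with $\langle X\rangle,\langle Y\rangle>0$ satisfies*

$$
\max\left\{\frac{\operatorname{Var}X}{\langle X\rangle},\frac{\operatorname{Var}Y}{\langle Y\rangle}\right\}\ge\frac{\eta N}{2}. \tag{8}
$$

*Proof.* Let $x,y\in\{0,1\}^n$ be the indicator vectors of the players counted by $X$ and $Y$. They are indexed by the $n=N$ players in case (a), and by the $n=N/2$ base nodes in case (b). Put $\kappa=q-s/(1+s)$ in case (a) and $\kappa=\varepsilon$ in case (b). In both cases $n(\kappa-\lambda)=\eta N$.

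Consider the member of $V_C$ with index $i$, and let $\phi_i$ be the fraction of her neighbors who play D. For the advice D, Eq. (2) reads

$$
\Big\langle x_i\Big(\phi_i-\frac1{1+s}\Big)\Big\rangle\ge0.
$$

In case (a), at most a fraction $1-q$ of her neighbors lies outside $V_C$, and those among them with $y_j=1$ play C. Hence $\phi_i\le1-q+(Wx-Wy)_i$. In case (b) we have $\phi_i=\frac12[1+(Wx-Wy)_i]$. Either way,

$$
\langle x_i(Wx-Wy)_i\rangle\ge\kappa\langle x_i\rangle.
$$

We sum over $i$ and repeat the argument for $V_D$. With $c=\langle x^TWy\rangle\ge0$, this gives

$$
\langle x^TWx\rangle\ge\kappa\langle X\rangle+c,\qquad
\langle y^TWy\rangle\ge\kappa\langle Y\rangle+c. \tag{9}
$$

Now introduce

$$
f=\frac{x}{\langle X\rangle}-\frac{y}{\langle Y\rangle},\qquad
\omega=\frac1{\langle X\rangle}+\frac1{\langle Y\rangle}.
$$

The sum $\sum_if_i$ has mean zero, however biased the device is. By Eq. (9), the terms containing $c$ form a square:

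$$
\langle f^TWf\rangle\ge\kappa\omega+c\Big(\frac1{\langle X\rangle}-\frac1{\langle Y\rangle}\Big)^2\ge\kappa\omega.
$$

On the other hand, $f^TWf\le\lambda\|f\|^2+(\sum_if_i)^2/n$, and $\langle\|f\|^2\rangle\le\omega$ because $x^Ty\ge0$. Therefore

$$
\eta N\omega\le\operatorname{Var}\Big(\frac X{\langle X\rangle}-\frac Y{\langle Y\rangle}\Big)
\le\frac{2\operatorname{Var}X}{\langle X\rangle^2}+\frac{2\operatorname{Var}Y}{\langle Y\rangle^2}.
$$

The right-hand side is at most $2\omega$ times the maximum in Eq. (8). ∎

### C. Size of the equilibrium region

We now add a field $b$ on $V_C$ and a field $b'$ on $V_D$. On a doubled network, this is a shift of the parameters $B$ and $B'$ of Ref. [3].

**Theorem 3.** *Let $H$ be any Hamiltonian with energy scale $K$ on a network with gap $\eta$, and let $\delta>0$. The pairs $(b,b')$ that give a correlated equilibrium fill at most a fraction*

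$$
\frac{2K+2\delta+1}{\eta\,\delta N} \tag{10}
$$

*of the square $[-\delta,\delta]^2$. In particular, tolerance $\delta$ requires*

$$
K\ge\tfrac12\eta\,\delta N-\delta-\tfrac12. \tag{11}
$$

*Proof.* The fields multiply the device by $e^{-2bX+2b'Y}$, up to normalization. Thus

$$
-\frac{\partial\ln\langle X\rangle}{\partial b}=\frac{2\operatorname{Var}X}{\langle X\rangle},\qquad
\frac{\partial\ln\langle Y\rangle}{\partial b'}=\frac{2\operatorname{Var}Y}{\langle Y\rangle}.
$$

Both expressions are nonnegative everywhere. By Theorem 2, at each equilibrium point one of them is at least $\eta N$.

Throughout the square, the energy scale is at most $K+\delta$. Hence $\langle X\rangle/|V_C|$ lies between $1/(1+e^{2K+2\delta})$ and $1$, and $\ln\langle X\rangle$ varies by at most $\Lambda=2K+2\delta+1$. For each $b'$, the first expression can therefore reach $\eta N$ only on a set of values of $b$ of length at most $\Lambda/(\eta N)$. The same holds for the second, with $b$ and $b'$ exchanged.

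The equilibrium region thus has area at most $4\delta\Lambda/(\eta N)$. Dividing by $4\delta^2$ gives Eq. (10). With tolerance $\delta$ the fraction equals one, which gives Eq. (11). ∎

For fixed $s$, $\eta$ and $\delta$, Eqs. (5) and (11) have the same order in $N$. On these networks, coupling all pairs is therefore optimal up to a constant factor.

### D. Renormalization

The players might repair a perturbed device by changing how they react to it. In a response strategy [3, 5], each player independently draws a final action $\mu_i^R$, with probabilities that depend only on her advice $\mu_i$. If the responses form a Nash equilibrium, the distribution of $\mu^R$ is a correlated equilibrium. Indeed, any rule for altering one's own final action defines another response strategy.

We use a weak-field version of the pinning, or correlation-rounding, argument [9, 16, 17]. It is proved in App. C.

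**Lemma 3.** *Let $\delta>0$ and $\theta=\tanh\delta$. To any device one can add fields $b_i\in\{0,\pm\delta\}$ after which*

$$
\sum_{i,j}|\operatorname{Cov}(\mu_i,\mu_j)|\le2N^{5/3}\theta^{-2/3}.
$$

**Theorem 4.** *Take any device on a network with gap $\eta$, with no restriction on its energy scale, and let $\delta>0$. One can add fields $|b_i|\le\delta$ such that, in every Nash equilibrium of the responses to the new device, the final actions satisfy*

$$
\min\{\langle X\rangle,\langle Y\rangle\}\le\frac{3}{2\eta}\Big(\frac{N}{\tanh\delta}\Big)^{2/3}. \tag{12}
$$

*Proof.* Choose the fields of Lemma 3. Every response has $\langle\mu_i^R\mid\mu\rangle=a_i+r_i\mu_i$ with $|r_i|\le1$. For $i\ne j$, conditional independence gives

$$
\operatorname{Cov}(\mu_i^R,\mu_j^R)=r_ir_j\operatorname{Cov}(\mu_i,\mu_j).
$$

The variances of $X$ and $Y$ are therefore at most $\frac14(N+2N^{5/3}\theta^{-2/3})\le\frac34N^{5/3}\theta^{-2/3}$. If either mean is zero there is nothing to prove. Otherwise, Theorem 2 applied to the final actions gives Eq. (12). ∎

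This has a direct meaning for payoffs on doubled networks with a fixed gap. A player who prefers D, at base node $i$, earns at most $\max\{s,\frac12[1+(Wx)_i]\}$ per link. The average in her camp is thus at most $\max\{s,\frac12\}+\langle X\rangle/N$, and the same holds for the other camp with $Y$.

By Eq. (12), at fixed $\delta$ the worse-off camp gets at most $\max\{s,\frac12\}+O(N^{-1/3})$. Pure Nash equilibria already give $s$, by unanimity, or $\frac12$, when everyone plays her preference. A fair public coin gives both camps $(1+s)/2$. For large $N$, suitably chosen weak fields thus remove the whole benefit of correlation for the worse-off camp, whatever the device.

## V. Stable devices

In this section we construct devices that tolerate fields on all networks up to a degree of order $1/\varepsilon^2$. They do not depend on the preferences.

### A. Finite range of dependence

A device is *$\ell$-dependent* if any two sets of spins at distance greater than $\ell$ are independent.

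**Lemma 4.** *On a network of degree at most $\Delta$, suppose that an $\ell$-dependent device has $\langle\mu_i\rangle=0$ and $\langle\mu_i\bar\mu_i\rangle\ge\varepsilon+\gamma$ for all $i$, with $\gamma>0$. Then it has tolerance $\delta=(\Delta+1)^{-\ell-1}\ln(1+\gamma/4)$.*

*Proof.* Let $g$ be the quantity averaged in Eq. (2). It satisfies $|g|\le2$ and

$$
\langle g\rangle=\tfrac12\big(\langle\mu_i\bar\mu_i\rangle+a\varepsilon\tau_i\big)\ge\gamma/2.
$$

Write $\exp(\sum_kb_k\mu_k)=w_{\rm in}w_{\rm out}$, where $w_{\rm in}$ contains the spins within distance $\ell+1$ of $i$. There are at most $(\Delta+1)^{\ell+1}$ of them, so $|w_{\rm in}-1|\le\gamma/4$. Since $w_{\rm out}$ is positive and independent of $g$,

$$
\langle g\,w_{\rm in}w_{\rm out}\rangle\ge\big(\langle g\rangle-\gamma/2\big)\langle w_{\rm out}\rangle\ge0.
$$

This is Eq. (2) for the perturbed device. ∎

### B. A Hamiltonian of finite range

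Divide the players into leaders and followers according to a maximum cut. Everyone then has at least half of her neighbors on the other side. For a follower $i$, let $S_i$ be the sum of the spins of her $k_i\ge1$ neighboring leaders. For $J>0$, take

$$
H=-\sum_{\text{followers }i}\big[J\mu_iS_i-\ln\cosh(JS_i)\big]. \tag{13}
$$

This is a two-layer belief network [18]. The leaders are independent fair signs. Given the leaders, the followers are independent with means $\tanh(JS_i)$. The device is therefore unbiased and $2$-dependent, and its energy scale is at most $2\Delta J$.

A sum of $k$ independent fair signs has mean modulus at least $\sqrt{k/2}$ [19]. For a follower $i$ and a neighboring leader $j$, symmetry then gives

$$
\langle\mu_i\mu_j\rangle=\frac{\langle S_i\tanh(JS_i)\rangle}{k_i}\ge\frac{\langle|S_i|\rangle\tanh J}{k_i}\ge\frac{\tanh J}{\sqrt{2\Delta}}.
$$

Two leaders are uncorrelated. Two followers are nonnegatively correlated, because their conditional means are increasing functions of the leaders' spins. Hence $\langle\mu_i\bar\mu_i\rangle\ge\tanh J/\sqrt{8\Delta}$ for every player. If $\Delta<1/(8\varepsilon^2)$, Lemma 4 applies for large $J$, with constants independent of $N$.

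For a follower with two leaders, the last term of Eq. (13) is an interaction $J'=-\frac12\ln\cosh2J$ between those leaders. This is the case $J'/J<0$ of the three-player chain in Ref. [3]. The antiferromagnetic term exactly cancels the correlation that the follower would otherwise transmit between the leaders.

### C. The critical degree

A better constant is obtained from signs of Gaussian variables, as is known on regular trees [20, 21]. The next lemma, proved in App. D, carries this construction to all graphs of bounded degree.

**Lemma 5.** *Let $\Delta\ge2$ and $r\ge1$ be integers. Every graph of degree at most $\Delta$ has a $2r$-dependent family of jointly Gaussian variables $Z_i$, each of mean zero and variance one, such that on every link*

$$
\langle Z_iZ_j\rangle\ge\Big(1-\frac1r\Big)\frac{2\sqrt{\Delta-1}}{\Delta}.
$$

**Theorem 5.** *For every $s\in(0,1)$,*

$$
\left\lceil\frac1{\sin^2(\pi\varepsilon/4)}\right\rceil-1\;\le\;\Delta^*(s)\;\le\;2\left\lceil\frac4{\varepsilon^2}\right\rceil-3. \tag{14}
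$$

*In particular, Eq. (1) holds.*

*Proof.* Since $\varepsilon<1$, the left-hand side is at least $2$. Let $2\le\Delta<1/\sin^2(\pi\varepsilon/4)$. Put $\mu_i=\xi_i\operatorname{sign}Z_i$, where the $\xi_i$ are independent signs, independent of $Z$, equal to $-1$ with probability $\nu\in(0,\frac12)$.

This device is unbiased and $2r$-dependent. Flipping one spin changes the probability of a configuration by a factor of at most $(1-\nu)/\nu$, so $H=-\ln p$ has $K\le\frac12\ln[(1-\nu)/\nu]$. The Gaussian sign formula gives

$$
\langle\mu_i\mu_j\rangle=(1-2\nu)^2\,\frac2\pi\arcsin\langle Z_iZ_j\rangle.
$$

As $r\to\infty$ and $\nu\to0$, the lower bound on links supplied by Lemma 5 tends to

$$
\frac2\pi\arcsin\frac{2\sqrt{\Delta-1}}\Delta=\frac4\pi\arcsin\frac1{\sqrt\Delta}>\varepsilon.
$$

We can thus choose $r$, $\nu$ and $\gamma$, depending only on $\Delta$ and $s$, for which Lemma 4 applies. This proves the lower bound.

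For the upper bound, let $d=\lceil4/\varepsilon^2\rceil-1\ge4$. Marcus *et al.* [22] prove that for every $d\ge3$ there are arbitrarily large simple $d$-regular bipartite graphs with $\lambda\le2\sqrt{d-1}/d$. For these graphs,

$$
\lambda^2\le\frac{4(d-1)}{d^2}<\frac4{d+1}\le\varepsilon^2.
$$

Their doubled networks have degree $2d$ and a gap bounded away from zero. By Eq. (11), no fixed $K$ and $\delta$ work for all of them. Hence $\Delta^*(s)\le2d-1$. ∎

## VI. Discussion

At $s=1/2$, the nearest-neighbor model has a network-independent region with nonzero fields exactly up to degree $3$. Generalized Ising models reach at least degree $14$, and no family with bounded energy scale and fixed tolerance covers all networks of degree $70$. As $s\to1$, the two sides of Eq. (14) differ by a factor tending to $\pi^2/2$. We have not determined the sharp constant. We also do not claim that the Gaussian device has interactions of finite range. Equation (13) has that property, and reaches the same order with a smaller constant.

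Finely tuned equilibria still exist above the critical degree. For example, the zero-field ferromagnet with $J\ge J_0$ is in equilibrium on every network. Our results are therefore compatible with the representation theorem of Ref. [6]. On networks with a fixed gap, they show that any representation of bounded energy scale is taken out of equilibrium by some fields of order $1/N$.

Theorem 3 varies the two fields independently, so it does not exclude a thin equilibrium region along a special line such as $b'=-b$. The critical degree is also a worst-case quantity, and particular networks of higher degree can have stable devices. Lemma 2 shows, however, that the obstruction is typical among regular networks of large degree whenever both preferences have a share exceeding $s/(1+s)$ by a fixed amount.

## VII. Conclusion

A network-independent equilibrium cone, like the one found for three players, exists on all networks if each spin may carry an interaction energy of order $N$. At bounded energy, the uniform nearest-neighbor model has a common equilibrium region with nonzero fields exactly for degrees below $2/(1-s)$. Arbitrary interactions, adapted to the network, raise the threshold to order $(1-s)^{-2}$ and no further. Beyond it there are networks on which stability requires an energy of order $N$ per spin. On those networks, after suitable weak fields are added, one camp almost never yields in any equilibrium of the response strategies.

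## Appendix A: Bound on the magnetization

We prove Lemma 1. By monotonicity we may raise all fields to $B_{\max}$, after which all magnetizations are nonnegative. We show by induction on the number of links that a node $j$ of degree $k$ satisfies

$$
\operatorname{artanh}\langle\mu_j\rangle\le B_{\max}+k\Phi(h). \tag{A1}
$$

For $k\le\Delta-1$ the right-hand side is at most $h$, as required.

For $k=0$ there is equality. Otherwise, remove a link $jl$. Let $M_j$, $M_l$ and $M_{jl}$ be the averages of $\mu_j$, $\mu_l$ and $\mu_j\mu_l$ without this link, and put $t=\tanh J$. Since $M_{jl}\ge M_jM_l$,

$$
\langle\mu_j\rangle=\frac{M_j+tM_l}{1+tM_{jl}}\le\frac{M_j+tM_l}{1+tM_jM_l}
=\tanh\big[\operatorname{artanh}M_j+\operatorname{artanh}(tM_l)\big].
$$

By induction, $\operatorname{artanh}M_j\le B_{\max}+(k-1)\Phi(h)$. Node $l$ has degree at most $\Delta-1$ after the removal, so $M_l\le\tanh h$. Substitution gives Eq. (A1). ∎

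## Appendix B: Cohesive groups in expanders

We prove Lemma 2. Put $q=\alpha-2\rho^{2/3}>0$, and let $T$ be either preference class. Delete members of $T$ one at a time, as long as some remaining member has less than a fraction $q$ of her neighbors among the remaining members.

Suppose that the deleted set $R$ reaches the size $\lceil\rho^{2/3}N\rceil$. At that moment, $u=|R|/N$ lies between $\rho^{2/3}$ and $\frac32\rho^{2/3}$. Every member of $R$ has less than a fraction $q$ of her neighbors in $T\setminus R$.

The components of $\mathbf 1_R$ and $\mathbf 1_{T\setminus R}$ orthogonal to the constants have norms at most $\sqrt{|R|}$ and $\sqrt N/2$. Hence

$$
q>\frac{\mathbf 1_R^TW\mathbf 1_{T\setminus R}}{|R|}\ge\alpha-u-\frac{\rho}{2\sqrt u}\ge\alpha-2\rho^{2/3}=q,
$$

a contradiction. The process thus stops after fewer than $\rho^{2/3}N<|T|$ deletions, and leaves a nonempty $q$-cohesive group. Since $\lambda\le\rho\le\rho^{2/3}$, the stated gap follows. ∎

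## Appendix C: Removing correlations with weak fields

We prove Lemma 3. Let $M_j$ and $c_{ij}$ be the magnetizations and covariances of the current device $p$, and put $Q=\sum_jM_j^2\in[0,N]$. Adding the field $\pm\delta$ at node $i$ gives a device proportional to $(1\pm\theta\mu_i)p$, with magnetizations

$$
M_j^\pm=M_j\pm\frac{\theta c_{ij}}{1\pm\theta M_i}.
$$

Averaging the two new values of $Q$ with weights $(1\pm\theta M_i)/2$ gives

$$
Q+\frac{\theta^2}{1-\theta^2M_i^2}\sum_jc_{ij}^2.
$$

One of the two signs therefore increases $Q$ by at least $\theta^2\sum_jc_{ij}^2$.

Put $L=N^{1/3}\theta^{-4/3}$. As long as some node $i$ that has not yet received a field has $\sum_jc_{ij}^2>L$, give it the field with that sign. Each step increases $Q$ by more than $\theta^2L$, so there are at most $N/(\theta^2L)$ steps.

At the end, $\sum_j|c_{ij}|$ is at most $N$ for a node that received a field. For any other node it is at most $\sqrt{NL}$, by the Cauchy–Schwarz inequality. Thus

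$$
\sum_{i,j}|c_{ij}|\le\frac{N^2}{\theta^2L}+N\sqrt{NL}=2N^{5/3}\theta^{-2/3}.\qquad∎
$$

## Appendix D: Gaussian signals

We prove Lemma 5, treating each connected component separately. Attach infinite trees to the nodes of degree less than $\Delta$, so that the graph becomes $\Delta$-regular. Distances between the original nodes do not change. Let $\Pi$ be a covering map from the infinite $\Delta$-regular tree onto this graph.

On the tree we use radial vectors like those in the proof of the Alon–Boppana bound [23]. For nodes $v,w$ at distance $k$, set

$$
\psi_v(w)=\big[r\Delta(\Delta-1)^{k-1}\big]^{-1/2}\quad\text{if }1\le k\le r,
$$

and $\psi_v(w)=0$ otherwise. Each $\psi_v$ is a unit vector. For adjacent $v$ and $v'$, counting the nodes on both sides of the link gives

$$
\psi_v\cdot\psi_{v'}=2\sum_{k=1}^{r-1}\frac{(\Delta-1)^k}{r\Delta(\Delta-1)^{k-1/2}}=\Big(1-\frac1r\Big)\frac{2\sqrt{\Delta-1}}{\Delta}.
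$$

For a node $i=\Pi(v)$, define

$$
\varphi_i(u)=\Big(\sum_{w:\,\Pi(w)=u}\psi_v(w)^2\Big)^{1/2}.
$$

This depends only on the numbers of non-backtracking walks of each length from $i$ to $u$, and so not on the choice of $v$. It is a unit vector supported within distance $r$ of $i$. Linked nodes $i,j$ have adjacent lifts $v,v'$. The Cauchy–Schwarz inequality on each set $\Pi^{-1}(u)$ then gives $\varphi_i\cdot\varphi_j\ge\psi_v\cdot\psi_{v'}$.

Finally, take $Z_i=\sum_u\varphi_i(u)g_u$ with independent standard Gaussian variables $g_u$. Then $\langle Z_iZ_j\rangle=\varphi_i\cdot\varphi_j$. Sets of nodes at distance greater than $2r$ use disjoint sets of the $g_u$, and are therefore independent. ∎
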